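# Optimal Unbiased Private Quantization under Absolute Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A private quantizer maps a bounded real number to one of $m$ bins under $\epsilon$-differential privacy. Cai, Zhang and Khalili (2024) seek the unbiased quantizer with the least mean absolute error. They bound the error of one mechanism and optimize a surrogate over a restricted family. For a uniform input and every $\epsilon>0$, we determine the infimum of the error over all unbiased private mechanisms. It is obtained from an explicit linear delay equation by minimizing over one scalar, and it has a closed form for $\epsilon\le1$. With $m\ge4$ bins, the optimum is at most $1+e^\epsilon/(m-3)^2$ times larger. We also determine the optimal worst-case error within a factor of 4 for all $m$ and $\epsilon$, and exactly for $\epsilon\le\log 6$ and $m\geq5$.

## 1 Introduction

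In federated learning, a client's report should be short, private and unbiased. Cai et al. [4] formalize this as the design of an unbiased $\epsilon$-differentially private (DP) map from $[-c,c]$ to $m$ bins with small mean absolute error (MAE). They obtain two kinds of results.

1) Their *Exponential Randomized Mechanism* (ERM), with parameters $\gamma$ and $\Delta$, has stated privacy loss below $\gamma+\log\frac{2m(c+\Delta)}{c}$ and error at most $\frac4\gamma(c+\Delta)\log m+\frac{2(c+\Delta)}{m-1}$ [4, Theorems 1–2]. These bounds certify no privacy level below $\log 2m$, and the error bound decays no faster than $1/\epsilon$.

2) Their mechanism OPTM minimizes a linear upper bound on the MAE under sufficient conditions for privacy [4, Theorems 3–6]. The basic case is a uniform input, and the bins come from a grid search. They give no lower bound.

This paper solves the underlying optimization for a uniform input, with no restriction on the mechanism or its bins. Our contributions are the following.

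1. For every $\epsilon>0$, the optimal MAE is $c\,(e^{2\epsilon}p^*-1)/(e^\epsilon-1)^2$, where $p^*$ comes from a linear delay equation. We construct mechanisms that approach it and bound the cost of using only $m$ bins (Theorem 4, the main result).
2. We evaluate the optimum in closed form for $\epsilon\le1$ and find its sharp constant as $\epsilon\to\infty$ (Corollaries 1 and 2).
3. We replace the ERM trade-off by one that is tight up to a factor of 4 for all $m$ and $\epsilon$, and we find the exact minimax error for $\epsilon\le\log6$ (Theorems 2 and 3).

## 2 Related Works

**Private quantization.** MVU [5] and RQM [11] are earlier unbiased private quantizers. Kairouz et al. [8] showed that optimal locally private mechanisms often use only two probability levels for each output. Badanidiyuru et al. [1] prove a refinement of this for unbiased mechanisms on finitely many ordered inputs, and compute such mechanisms by linear programming. Our Theorem 1 is a relative of these results. Ghazi et al. [7] find optimal mechanisms when bias is allowed. Zheng et al. [12] optimize absolute and squared error within piecewise-constant densities.

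**Optimality among all unbiased mechanisms.** The strongest results we know of concern squared error. Baek et al. [2] obtain numerical upper and lower bounds from a cone program. Park et al. [9] find the exact minimax value for $\epsilon\le0.712$, and leave larger $\epsilon$ and other losses open. Our lower bound starts from the same weak duality inequality as [9, Proposition 5.4]. The new ingredients are the delay equation and a dual certificate that is tight for every $\epsilon$. For absolute error, the optimum was known among additive mechanisms: staircase noise has error $2c\,e^{\epsilon/2}/(e^\epsilon-1)$ [6].

## 3 Problem Formulation

Errors scale linearly in $c$, so we take $c=1$. A mechanism $\mathcal M$ on $[-1,1]$ is *admissible* if it is $\epsilon$-DP and $\mathbb E\mathcal M(x)=x$ for all $x$. Let $X$ be uniform on $[-1,1]$, and define

$$A(m,\epsilon)=\inf_{\mathcal M}\mathbb E|\mathcal M(X)-X|,\qquad W(m,\epsilon)=\inf_{\mathcal M}\sup_x\mathbb E|\mathcal M(x)-x|.$$

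Both infima are over admissible mechanisms with at most $m$ bins, placed anywhere in $\mathbb R$. Throughout,

$$\alpha=e^\epsilon,\qquad \lambda=\alpha-1,\qquad \rho=\alpha/\lambda,\qquad t=\lambda/(\alpha+1).$$

### 3.1 Background: differential privacy

A mechanism is $\epsilon$-DP if $\Pr\{\mathcal M(x)\in S\}\le\alpha\Pr\{\mathcal M(x')\in S\}$ for all $x,x'$ and all Borel sets $S$. Its *floor* $\mu$ is the largest measure lying below all its output laws. This is the unnormalized privacy blanket of [3]. Any output law divided by $\alpha$ lies below all the others, so

$$\mu\le\operatorname{Law}(\mathcal M(x))\le\alpha\mu\quad\text{for all }x.\tag{1}$$

For an admissible mechanism, the mass $a=\mu(\mathbb R)$ lies in $(1/\alpha,1)$, because at either endpoint all output laws would coincide.

### 3.2 Proposed quantization mechanism

The *window mechanism* is specified by a length $T>0$ and a nondecreasing function $Q:[0,T+1]\to\mathbb R$. Put

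$$\gamma=\frac{\lambda}{\lambda+T+1},\qquad \xi(\tau)=\frac\gamma\lambda\int_0^{T+1}Q+\gamma\int_\tau^{\tau+1}Q\quad(0\le\tau\le T).$$

> **Algorithm 1** (window mechanism with input $x$)
> 1. Choose $\tau\in[0,T]$ with $\xi(\tau)$ closest to $x$.
> 2. With probability $\gamma$, draw $s$ uniformly from the window $[\tau,\tau+1]$. Otherwise draw $s$ uniformly from $[0,T+1]$.
> 3. Output $Q(s)$.

The density of $s$ is $\alpha\gamma/\lambda$ inside the window and $\gamma/\lambda$ outside it, so the mechanism is $\epsilon$-DP. Its mean is $\xi(\tau)$. Restricting to this family loses nothing, whatever the input distribution.

**Theorem 1.** *For every admissible $\mathcal M$ with finitely many bins, there is an admissible window mechanism $\mathcal M'$ with the same bins such that $\mathbb E\phi(\mathcal M'(x))\le\mathbb E\phi(\mathcal M(x))$ for every $x$ and every convex $\phi:\mathbb R\to\mathbb R$.*

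### 3.3 Special cases

A linear $Q$ gives the piecewise mechanism of [10] and its variants. The choice $T=1$ gives randomized response with a random threshold, as in [9].

**Randomized response on a grid.** If $T+1$ is an integer and $Q$ has equal steps of unit length, we recover unbiased rounding followed by randomized response, as used in [3]. This known mechanism already has the optimal order.

**Theorem 2 (Worst-case trade-off).** *For $m\ge2$ and $\epsilon>0$, let*

$$R=\max\Big\{\frac1{m-1},\ \frac{2}{3\sqrt{\sinh\epsilon}},\ \frac2{\sinh\epsilon}\Big\}.$$

*Then $R\le W(m,\epsilon)\le4R$.*

**Four or five bins.** For small $\epsilon$, the bins $0,\pm1,\pm B$ with an explicit finite $B$ are exactly optimal.

**Theorem 3 (Exact worst-case error).** *If $\epsilon\le\log3$ and $m\ge4$, then $W(m,\epsilon)=2/\sinh\epsilon$. If $\log3<\epsilon\le\log6$ and $m\ge5$, then*

$$W(m,\epsilon)=\rho v^2,\qquad v=\frac{2\big(\sqrt{2\alpha^3+2\alpha^2-3\alpha+1}-\lambda\big)}{\alpha(\alpha+1)}.$$

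*In both cases the infimum is attained.*

## 4 Optimal Mechanism

We now minimize the average error. We first design a biased mechanism with outputs in $[-1,1]$, and then remove its bias with two distant bins.

### 4.1 Performance measure

For a mechanism $Z$, let $\beta(x)=x-\mathbb EZ(x)$ and $d=\sup_x|\beta(x)|$. Define

$$C(Z)=\mathbb E|Z(X)-X|+\mathbb E|\beta(X)|+2d/\lambda.$$

**Lemma 1.** *If $Z$ is $\epsilon$-DP and its $n$ bins are symmetric about $0$, then $A(n+2,\epsilon)\le C(Z)$.*

### 4.2 The optimum as a delay equation

For $T>0$, put $\kappa=\gamma/\rho$ and $\nu=\gamma/\alpha$, so that $\gamma=\kappa+\nu$. We look for a function $P$ that is absolutely continuous on $[0,T]$, vanishes on $(-\infty,0)$, and satisfies

$$P'(\tau)=\gamma P(\tau)-\kappa P(\tau-1)-\nu P(T-\tau)\ \text{ a.e. on }[0,T],\qquad P(T)=1.\tag{2}$$

Cutting $[0,T]$ at the points $j$ and $T-j$, for integers $j$, turns (2) into a finite linear system of ordinary differential equations with constant coefficients.

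**Lemma 2.** *Equation (2) has a unique solution $P_T$. Its derivative is positive, and $1/\alpha<P_T(0)<1$. The minimum $p^*=\min_{T>0}P_T(0)$ exists.*

Let $Z_T$ be the window mechanism with

$$Q(s)=P_T(s-1)-P_T(T-s).\tag{3}$$

**Theorem 4 (Optimal error).** *For $\epsilon>0$, let*

$$A^*(\epsilon)=\frac{e^{2\epsilon}p^*-1}{(e^\epsilon-1)^2}.$$

*Every admissible mechanism, with any set of real outputs, satisfies $\mathbb E|\mathcal M(X)-X|\ge A^*(\epsilon)$. For every $m\ge4$,*

$$A^*(\epsilon)\le A(m,\epsilon)\le\Big(1+\frac{e^\epsilon}{(m-3)^2}\Big)A^*(\epsilon).$$

The upper bound comes from running $Z_T$ at a minimizing $T$, rounding its output to $m-2$ equally spaced points, and applying Lemma 1.

**Corollary 1 (Closed form).** *Let $h=t^{3/2}/(1+t)$. For all $\epsilon>0$,*

$$A^*(\epsilon)\le\frac1t-\frac{(1+t)^2}{2t^{3/2}(\sqrt t+\coth h)},\qquad A(4,\epsilon)\le\frac1t-\frac{(1+t)^2}{2(1+t+t^2+t^3/3)}.$$

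*The first bound is an equality for $\epsilon\le1$.*

**Corollary 2 (Sharp constant).**

$$\lim_{\epsilon\to\infty}e^{\epsilon/2}A^*(\epsilon)=\min_{u>0}\frac12\Big(u+\sqrt{1+u^2}\,\coth\big(u\sqrt{1+u^2}\big)\Big)\approx1.226.$$

The corresponding constant for optimal additive noise is $2$.

## 5 Discussion

**Range of the bins.** The value $A^*$ is an infimum. Our mechanisms approach it as the two outer bins move outward, which increases the variance. The mechanisms of Theorems 2 and 3 have fixed finite bins.

Some extension of the range is unavoidable. If all bins lie in $[-1-\Delta,1+\Delta]$, comparing $\mathbb E(1+\Delta-\mathcal M(x))$ at $x=\pm1$ gives $e^\epsilon\ge1+2/\Delta$. In particular, the privacy bound of [4, Theorem 1] needs a lower bound on $\Delta$. We do not use that theorem.

**Communication.** By Theorem 4, $\frac\epsilon2\log_2e+\frac12\log_2\frac1\delta+O(1)$ bits give a factor $1+\delta$, for $0<\delta\le1$. The first term is necessary by Corollary 2, since the mean distance from $X$ to any $m$ points is at least $1/(2m)$.

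## 6 Numerical Comparison

The first two rows are the values reported in [4, Table 1]. The other rows evaluate our formulas.

| | $\epsilon=0.5$ | $\epsilon=1$ | $\epsilon=1.5$ |
|---|---|---|---|
| MVU, 4 bins, average | 3.959 | 1.930 | 1.254 |
| OPTM, 4 bins, average | 3.904 | 1.882 | 1.179 |
| Upper bound on $A(4,\epsilon)$ | 3.4914 | 1.5384 | 0.9451 |
| $A^*(\epsilon)$ | 3.4909 | 1.5345 | $\le0.935$ |
| Worst case $W(5,\epsilon)$ | 3.838 | 1.702 | 1.020 |

At $\epsilon=0.5$ and $\epsilon=1$, four bins come within $0.3\%$ of the optimum over all mechanisms. In all three columns, the worst-case error in Theorem 3 is below the reported average error of OPTM. Only the last column uses a fifth bin for this.

## 7 Conclusion

We have determined the optimal MAE of unbiased private quantization for a uniform input at every privacy level, when the number of bins is unrestricted. Three questions remain open: (i) the exact value of $A(m,\epsilon)$ for fixed $m$; (ii) the exact worst-case error for $\epsilon>\log6$; (iii) an analogue of (2) for non-uniform inputs.

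## References

[1] A. Badanidiyuru, B. Ghazi, P. Kamath, R. Kumar, E. Leeman, P. Manurangsi, A. Varadarajan, C. Zhang. Optimal unbiased randomizers for regression with label differential privacy. NeurIPS 2023.

[2] I. Baek, M. Kim, Y. D. Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116.

[3] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[4] Z. Cai, X. Zhang, M. M. Khalili. Privacy-aware randomized quantization via linear programming. UAI 2024. arXiv:2406.02599.

[5] K. Chaudhuri, C. Guo, M. Rabbat. Privacy-aware compression for federated data analysis. UAI 2022.

[6] Q. Geng, P. Viswanath. The optimal mechanism in differential privacy. arXiv:1212.1186.

[7] B. Ghazi et al. Regression with label differential privacy. arXiv:2212.06074.

[8] P. Kairouz, S. Oh, P. Viswanath. Extremal mechanisms for local differential privacy. JMLR 17, 2016.

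[9] H.-Y. Park, S.-M. Yoon, S.-H. Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

[10] N. Wang et al. Collecting and analyzing multidimensional data with local differential privacy. ICDE 2019.

[11] Y. Youn, Z. Hu, J. Ziani, J. Abernethy. Randomized quantization is all you need for differential privacy in federated learning. 2023.

[12] Y. Zheng, S. Mishra, Y. Hu. Optimal piecewise-based mechanism for collecting bounded numerical data under local differential privacy. PoPETs 2025(4).

## Appendix A. Proofs

### Proof of Theorem 1

Choose $T$ with $1-\gamma=a$. Let $Q$ equal the bin $B_i$ on an interval of length $\lambda\mu(\{B_i\})/\gamma$, with the bins in increasing order. These lengths sum to $T+1$.

By (1), $\mathcal M(x)$ has the law of $Q(s)$, where $s$ has density $\gamma/\lambda+\gamma g$ for some $g$ with $0\le g\le1$ and $\int g=1$. Since $Q$ is nondecreasing, $\xi(0)\le x\le\xi(T)$. Hence $\xi(\tau)=x$ for some $\tau$, and the window mechanism is unbiased.

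Let $\ell$ be the affine function that agrees with $\phi$ at $Q(\tau)$ and $Q(\tau+1)$, or a supporting line if these points coincide. Then $(\phi-\ell)\circ Q$ is nonpositive in the window and nonnegative outside it. Therefore

$$\int(\phi-\ell)(Q(s))\,\big(g(s)-\mathbf 1_{[\tau,\tau+1]}(s)\big)\,ds\ge0.$$

Both mechanisms give $\ell$ the expectation $\ell(x)$, and the claim follows. ∎

### Proof of Theorem 2

Write $\sigma=\sinh\epsilon$, so that $1/\sigma=1/\lambda+1/(\lambda+2)$.

**Upper bound.** Let $n=\min\{m,1+\lceil\sqrt\sigma\rceil\}$ and $\gamma=\lambda/(\lambda+n)$. Round $x$ without bias to a neighbouring point $V$ of the uniform $n$-point grid on $[-1,1]$. Output $V/\gamma$ with probability $\gamma$. Otherwise output $V'/\gamma$, where $V'$ is uniform on the grid.

This mechanism is admissible. Since $\mathbb E|V'-y|\le1$ for $|y|\le1$, its error is

$$\mathbb E|V-\gamma x|+\frac{1-\gamma}\gamma\mathbb E|V'-\gamma x|\le\frac1{n-1}+\frac n{\lambda+n}+\frac n\lambda\le\frac1{n-1}+\frac1{\sqrt\sigma}+\frac2\sigma\le4R.$$

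**Lower bounds.** Let $\mathcal M$ be admissible with error at most $K$ at every input.

(a) Unbiasedness at $\pm1$ leaves at most $m-2$ bins in $(-1,1)$. Some input is then at distance at least $1/(m-1)$ from every bin, so $K\ge1/(m-1)$.

(b) By unbiasedness, the error at $x$ equals $2\mathbb E(\mathcal M(x)-x)_+=2\mathbb E(x-\mathcal M(x))_+$. Taking $x=\pm1$ gives

$$K\ge\int\big[(1-y)_++(1+y)_+\big]\,d\mu\ge2a.$$

For $r>0$, (1) gives $K\ge r-\alpha\int(r-|y-x|)_+\,d\mu$. Averaging over $x$ yields $K\ge r-\alpha ar^2/2$. With $r=1/(\alpha a)$ we get $K\ge1/(2\alpha a)\ge1/(\alpha K)$, so $K\ge\alpha^{-1/2}$.

(c) Replace $\mathcal M$ by the equal mixture of $\mathcal M(x)$ and $-\mathcal M(-x)$, which has a symmetric floor. The number of bins plays no role in this part. Let $\bar y$ denote $y$ clipped to $[-1,1]$, and put

$$H=\int(y-1)_+\,d\mu,\qquad d=1-\mathbb E\overline{\mathcal M(1)},$$

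$$\varphi(y)=\min\Big\{1,\frac{1-|\bar y|}{1-t}\Big\},\qquad w=\int\varphi\,d\mu.$$

By (1), $d=\mathbb E(\mathcal M(1)-1)_+-\mathbb E(-1-\mathcal M(1))_+\le\lambda H$. Hence

$$K\ge2\mathbb E(1-\mathcal M(1))_+\ge2d+2H\ge2\rho d.\tag{4}$$

Let $\pi_i^\pm$ be the probability of $B_i$ at input $\pm1$. By symmetry,

$$d-(1-t)=\sum_i\tfrac12\big[t(\pi_i^++\pi_i^-)-\bar B_i(\pi_i^+-\pi_i^-)\big].$$

Suppose the larger of $\pi_i^\pm$ is $\theta$ times the smaller. The $i$-th term is then at least the smaller one times $\frac12[t(1+\theta)-|\bar B_i|(\theta-1)]$. This factor is affine in $\theta\in[1,\alpha]$, with end values $t$ and $t(1-|\bar B_i|)/(1-t)$. Thus

$$d\ge1-t+tw.\tag{5}$$

Together, (4) and (5) give $K\ge2\rho(1-t)=2/\sigma$.

Finally, $K\ge2/(3\sqrt\sigma)$ follows from (c) if $\sigma\le4$. If $\sigma\ge4$, it follows from (b) and $\alpha\le2\sigma+1\le9\sigma/4$. ∎

### Proof of Theorem 3

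Put $z=0$ if $\alpha\le3$, and $z=1-v$ otherwise. Let

$$w_0=\frac{2z}\alpha,\qquad q=\frac{1-w_0}{\alpha+1},\qquad d_0=1-t+tw_0=2q+w_0=1-\lambda q.$$

For $3<\alpha\le6$, the definition of $v$ says that $z$ is the root in $(0,1)$ of $(1-z)^2=2d_0$. In this range $d_0\ge2/7+5z/21$, which forces $z\le1/5$. In both ranges the claimed value is $2\rho d_0$.

**Lower bound.** We keep the notation of part (c) above. If $w\ge w_0$, then (4) and (5) suffice.

Otherwise $\alpha>3$, and so $z<t$. With $g(y)=(1-zy-|y-z|)_+$, we have the identity

$$|y-z|=1-zy-g(y)+(1+z)(y-1)_++(1-z)(-1-y)_+.$$

The even part of $g$ is $\min\{1-z,1-|\bar y|\}$, which is at most $(1-z)\varphi(y)$. Take expectations at input $z$ and use (1), (5) and $H\ge d/\lambda$:

$$K\ge1-z^2-\alpha(1-z)w+2(1-t+tw)/\lambda.$$

The right side decreases in $w$. At $w=w_0$ it equals $(1-z)^2+2d_0/\lambda=2\rho d_0$.

**Upper bound.** Let $H=d_0/\lambda$, $B=1+2(1+H)/q$ and $\eta=H/(B-1)\le q/2$. Give the bins $(-B,-1,0,1,B)$ the lower limits

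$$(\eta,\ q-\eta,\ w_0,\ q-\eta,\ \eta),$$

and upper limits $\alpha$ times as large. The bin $0$ is unused when $\alpha\le3$.

At $x=0$, use the law $(\eta,\frac12-z-\eta,2z,\frac12-z-\eta,\eta)$. It respects the limits because $\frac12-z\ge q$ and

$$\alpha q-\tfrac12+z=\lambda(q+w_0)/2\ge\lambda\eta.$$

As $x$ increases, move probability to the right so that the mean remains $x$. Take it from $-1$ until that bin reaches its lower limit, and then from $0$. Give it to $1$ until that bin reaches its upper limit, and then to $B$. The process ends at $(\eta,q-\eta,w_0,\alpha(q-\eta),\alpha\eta)$, which has mass $1$ and mean $\lambda(q+H)=1$. Negative inputs are treated symmetrically. The resulting mechanism is admissible.

While $B$ is receiving probability, the error $2\mathbb E(x-\mathcal M(x))_+$ has derivative at least $2q-4/(B+1)\ge0$. It is therefore at most its value at $x=1$, which is $2H+2d_0=2\rho d_0$.

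Before that stage, $\Pr\{\mathcal M(x)\ge1\}=x+\max\{q,(1-2z-x)/2\}$. The error is

$$2H+2(1-x)\Pr\{\mathcal M(x)\ge1\}\le2H+\max\{(1+q)^2/2,\ (1-z)^2\}.$$

It remains to bound the maximum by $2d_0$.

- If $\alpha\le3$, then $2d_0=4q$ with $\frac14\le q\le\frac12$, and the bound holds.
- If $3<\alpha\le6$, we need $1+q\le\sqrt2(1-z)$. Here $q=(d_0-w_0)/2\le(1-z)^2/4-z/6$. The convex function $1+(1-z)^2/4-z/6-\sqrt2(1-z)$ is negative at $z=0$ and at $z=1/5$, and hence between them. ∎

### Proof of Lemma 1

Fix a small $\delta>0$. With probability $1-\delta$, output $Z(x)/(1-\delta)$. Otherwise, output $\pm B$ with conditional probabilities

$$\frac{d/\lambda+(\pm\beta(x))_+}{\delta B},$$

and with the remaining probability output a uniformly chosen bin of $Z/(1-\delta)$.

The mean is $\mathbb EZ(x)+\beta(x)=x$. The numerators above lie in $[d/\lambda,\alpha d/\lambda]$, and the remaining conditional probability tends to $1$ uniformly as $B\to\infty$. So the mechanism is $\epsilon$-DP for large $B$. Its average error tends to $C(Z)$ as $B\to\infty$ and then $\delta\to0$. ∎

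### Proof of Lemma 2

**Existence.** For now, allow any $\kappa>0$ and $\nu\ge0$ with $\gamma=\kappa+\nu<1$. Equation (2) is equivalent to

$$P(\tau)=e^{-\gamma(T-\tau)}+\int_\tau^Te^{-\gamma(s-\tau)}\big[\kappa P(s-1)+\nu P(T-s)\big]\,ds.\tag{6}$$

The right side is an order-preserving contraction of $C[0,T]$, with constant $1-e^{-\gamma T}$. It preserves the bounds $0\le P\le1$. Hence there is a unique solution, and it is positive and 1-Lipschitz on $[0,T]$. By Arzelà–Ascoli and uniqueness, it depends continuously on $(T,\kappa,\nu)$.

**Identities.** We let $P'$ denote the right side of (2) at every point of $[0,T]$. It is lower semicontinuous, since its only possible discontinuity is a downward jump at $\tau=1$, where it takes the lower value.

Define $Q$ by (3), and put $D(\tau)=P(\tau)-P(T-\tau)$. Then $Q(T+1-s)=-Q(s)$, and

$$D(\tau)=\kappa\int_\tau^{\tau+1}Q,\tag{7}$$

$$P'(\tau)=\gamma D(\tau)-\kappa Q(\tau)=\nu D(\tau)+\kappa\big[P(\tau)-P(\tau-1)\big].\tag{8}$$

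Indeed, (8) rearranges (2). The two sides of (7) vanish at $T/2$, and by (2) they have the same derivative.

**Positivity.** Suppose that for some $\theta>0$,

$$P'(\tau)\ge\theta\big[P(\tau)-P(\tau-1)\big]\quad\text{on }[0,T].\tag{9}$$

Then $\min P'>0$. Otherwise there would be a first $\tau$ with $P'(\tau)\le0$. But $P$ is positive and strictly increasing on $[0,\tau]$, so $P(\tau)>P(\tau-1)$, contradicting (9).

If $\nu=0$, then (9) holds by (8). We claim that it also holds whenever $P'\ge0$, with $\theta=\kappa(1-\gamma)$. In that case $P$ and $Q$ are nondecreasing. For $\tau\ge T/2$, use $D\ge0$ in (8). For $\tau<T/2$, (7) gives $D(\tau)\ge\kappa Q(\tau)$, and so

$$P'(\tau)\ge-\theta Q(\tau)=\theta\big[P(T-\tau)-P(\tau-1)\big]\ge\theta\big[P(\tau)-P(\tau-1)\big].$$

Now fix $T$ and $\kappa$, and let $\nu$ range from $0$ to its true value, with $\gamma=\kappa+\nu$. The set of $\nu$ with $\min P'>0$ is open and contains $0$. It equals the closed set of $\nu$ with $\min P'\ge0$. It is therefore the whole interval.

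**The minimum.** Return to the true parameters. From $P'(0)=\gamma P(0)-\nu>0$ we get $P(0)>1/\alpha$. Integrating (8) gives

$$0<1-P(0)=\kappa\int_{T-1}^TP\le\kappa\min\{1,T\}.\tag{10}$$

So the continuous function $T\mapsto P_T(0)$ is below $1$ and tends to $1$ at both ends of $(0,\infty)$. It therefore attains its minimum. ∎

### Proof of Theorem 4

Fix $T$, and write $P=P_T$ and $p=P(0)$. The function $Q$ is nondecreasing from $-1$ to $1$. It is absolutely continuous apart from jumps of size $p$ at $s=1$ and $s=T$, which add if $T=1$. The jumps skip the interval $J=[Q(T),Q(T)+p]$ and its mirror image $-J$.

Let $l(\tau)=Q(\tau)$ and $r(\tau)=Q(\tau+1)$, so that $l(T-\tau)=-r(\tau)$. By (7) and (8),

$$\xi=\rho D,\qquad\xi'=\gamma(r-l),\qquad\xi-l=\frac{P'(\tau)}\kappa>0,\qquad r-\xi=\frac{P'(T-\tau)}\kappa>0.\tag{11}$$

The range of $\xi$ is $[-x_0,x_0]$, where $x_0=\rho(1-p)<1$. Hence $Z_T$ has $\beta(x)=\operatorname{sgn}(x)(|x|-x_0)_+$.

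**Step 1: the cost of $Z_T$.** The inputs whose window contains $s$ form an interval $[x_-(s),x_+(s)]$. Here $x_+(s)=\xi(s)$ for $s<T$, $x_+(s)=1$ for $s>T$, and $x_-(s)=-x_+(T+1-s)$. By (11), this interval contains $Q(s)$.

We have $\mathbb E|y-X|=(1+y^2)/2$ for $|y|\le1$, and $\gamma\int_T^{T+1}Q=x_0$. Using these facts and the symmetry of $Q$,

$$\mathbb E|Z_T(X)-X|=\frac{1-\gamma}2+\frac\gamma{2\lambda}\int_0^{T+1}Q^2+\frac\gamma2\int_0^{T+1}(x_+-Q)^2\tag{12}$$

$$=\frac12-x_0+\frac\gamma2\Big[\rho\int_0^{T+1}Q^2+\int_0^T(\xi^2-2\xi l)\Big].\tag{13}$$

Reflection gives

$$\int_0^{T+1}Q^2=2\int_0^TPr,\qquad\int_0^T\xi^2=2\rho\int_0^TP\xi,\qquad\int_0^T\xi l=\rho\int_0^TP\,(l+r).$$

So the bracket in (13) equals

$$2\rho\int_0^TP\,(\xi-l)=\frac{2\rho}\kappa\int_0^TPP'=\frac{\rho(1-p^2)}\kappa.$$

Thus $\mathbb E|Z_T(X)-X|=\frac12+x_0/\lambda-x_0^2/2$. Adding $(1-x_0)^2/2+2(1-x_0)/\lambda$ gives

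$$C(Z_T)=1+\frac2\lambda-\rho x_0=\frac{\alpha^2p-1}{\lambda^2}.\tag{14}$$

**Step 2: the upper bound.** Take a minimizing $T$. Round each output $y$ of $Z_T$ without bias to a neighbouring point $Y$ of the uniform $(m-2)$-point grid on $[-1,1]$. This preserves privacy and $\beta$.

The added error $\mathbb E|Y-x|-|y-x|$ is nonnegative. Its average over $x$ is $\frac12\operatorname{Var}Y\le\frac12(m-3)^{-2}$. All output laws of $Z_T$ lie below one measure of mass $\alpha(1-\gamma)$. So $C$ grows by at most $\frac12\alpha(1-\gamma)(m-3)^{-2}$.

By (12), $(1-\gamma)/2\le C(Z_T)=A^*$. Lemma 1 now gives the upper bound.

**Step 3: a dual certificate.** Let $T$ be arbitrary again. For $x_0<x\le\rho$, put

$$k(x)=Q(T)+(x-x_0)/\rho.$$

Since $\rho-x_0=\rho p$, the point $k(x)$ sweeps out $J$. Also $k(x)<x$, because $Q(T)<x_0$ by (11) and $\rho>1$.

For $x=\xi(\tau)$, let $\ell_x$ be the affine function that agrees with $|y-x|$ at $y=l(\tau)$ and $y=r(\tau)$. Define

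$$f_x(y)=\begin{cases}|y-x|-\ell_x(y),&|x|\le x_0,\\ 2\big(k(x)-\min\{x,y\}\big),&x_0<x\le1,\\ 2\big(k(x)-y\big),&1<x\le\rho,\end{cases}$$

and $f_{-x}(y)=f_x(-y)$. Extend every mechanism to $[-\rho,\rho]$ by clipping its input to $[-1,1]$, and set

$$I(\mathcal M)=\frac12\int_{-\rho}^\rho\mathbb Ef_x(\mathcal M(x))\,dx.$$

Up to terms that do not depend on the mechanism, the integrand is as follows.

- For $|x|\le x_0$, it is the error at $x$, provided that $\beta(x)=0$.
- For $x_0<x\le1$, it is the error at $x$ plus $\beta(x)$.
- For $1<x\le\rho$, an interval of length $1/\lambda$, it is $2\beta(1)$.

Negative $x$ are symmetric. Consequently, every admissible $\mathcal M$ satisfies

$$\mathbb E|\mathcal M(X)-X|-C(Z_T)=I(\mathcal M)-I(Z_T).\tag{15}$$

Put $\Phi(u)=\min\{u,\alpha u\}$ and

$$\Lambda(y)=\frac12\int_{-\rho}^\rho\Phi(f_x(y))\,dx.$$

The floor $\mu$ has a finite first moment, so (1) and Fubini's theorem give $I(\mathcal M)\ge\int\Lambda\,d\mu$.

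By construction, $f_x(Q(s))$ is nonpositive for almost every $s$ in the window of $Z_T(x)$, and nonnegative outside it. Therefore

$$I(Z_T)=\frac\gamma\lambda\int_0^{T+1}\Lambda(Q(s))\,ds.$$

**Step 4: $\Lambda$ is constant.** In the three ranges of $x$, the distributional second derivative of $\frac12\Phi(f_x(y))$ in $y$ is, respectively,

$$\alpha\delta_x-\lambda\frac{(r-x)\delta_l+(x-l)\delta_r}{r-l},\qquad\alpha\delta_x-\lambda\delta_{k(x)},\qquad-\lambda\delta_{k(x)}.$$

We integrate each kind of term over $x$.

- The terms $\alpha\delta_x$ give $\alpha$ times Lebesgue measure on $[-1,1]$.
- For the terms in $\delta_l$ and $\delta_r$, substitute $dx=\gamma(r-l)\,d\tau$ and use (11) with $\lambda\gamma/\kappa=\alpha$. The result is
$$-\alpha\int_0^T\big[P'(T-\tau)\,\delta_{Q(\tau)}+P'(\tau)\,\delta_{Q(\tau+1)}\big]\,d\tau=-\alpha\int_0^{T+1}Q'(s)\,\delta_{Q(s)}\,ds,$$
where $Q'$ is the almost-everywhere derivative of (3). This is $-\alpha$ times Lebesgue measure on $[-1,1]\setminus(J\cup-J)$.
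- Since $\lambda\,dx=\alpha\,dk$, the terms in $\delta_{k(x)}$ and their mirror images give $-\alpha$ times Lebesgue measure on $J\cup-J$.

These contributions cancel, so $\Lambda''=0$. Since $\Lambda$ is continuous and even, it is a constant $\Lambda_T$. By (15), for every $T>0$ and every admissible $\mathcal M$ with floor mass $a$,

$$\mathbb E|\mathcal M(X)-X|\ge C(Z_T)+\big(a-(1-\gamma)\big)\Lambda_T.\tag{16}$$

As $T$ ranges over $(0,\infty)$, $1-\gamma$ increases through $(1/\alpha,1)$. Choose $T$ with $1-\gamma=a$. Then (16) and (14) give $\mathbb E|\mathcal M(X)-X|\ge C(Z_T)\ge A^*$. ∎

### Proof of Corollary 1

**The first bound.** For $T\le1$, the delayed term in (2) vanishes almost everywhere. With $\omega=\sqrt{\gamma^2-\nu^2}$, the solution is proportional to

$$\cosh\omega(\tau-T/2)+\sqrt t\,\sinh\omega(\tau-T/2).$$

Hence

$$P_T(0)=\frac{1-\sqrt t\tanh(\omega T/2)}{1+\sqrt t\tanh(\omega T/2)}.$$

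This decreases on $(0,1]$, because $\omega T$ is proportional to $\gamma T$. At $T=1$ we have $\gamma=t$ and $\omega/2=h$. By (14), $C(Z_1)$ is the first expression in the corollary.

**Equality.** A mechanism with $a\le1-t$ corresponds to some $T\le1$ in (16), so its error is at least $C(Z_T)\ge C(Z_1)$. For $a>1-t$, use (16) with $T=1$. It then suffices to show that $\Lambda_1\ge0$ when $\epsilon\le1$.

For $T=1$ we have $J=[0,p]$, and $l<0<r=P$ on $(0,1)$. By (11) and reflection,

$$\int_0^{x_0}\ell_x(0)\,dx=\frac\gamma2\int_0^1\big[(\xi-l)r-(r-\xi)l\big]\,d\tau=\rho\int_0^1PP'=\frac{x_0(1+p)}2.$$

Evaluating $\Lambda$ at $y=0$ gives

$$\Lambda_1=\alpha\int_0^{x_0}\big(x-\ell_x(0)\big)\,dx+\int_{x_0}^\rho2k(x)\,dx=\frac\rho2\big[2p^2-\lambda x_0(1+p-x_0)\big].$$

For $\epsilon\le1$, we have $\lambda\le1.72$, and (10) gives $x_0\le t<\frac12$. Also $\sqrt t\tanh h\le t^2/(1+t)\le0.147$, so $p\ge0.74$. The bracket is therefore at least $2p^2-0.86(p+\frac12)$, which is positive.

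**Four bins.** Take $T=1$, with $Q=-b$ on $[0,1)$ and $Q=b$ on $[1,2]$, where $0<b\le1$. Then $\xi(\tau)=tb(2\tau-1)$ lies between $l$ and $r$, so (13) applies to this mechanism $Z$ with $x_0=tb$. It gives

$$C(Z)=\frac1t-(1+t)b+\frac12\Big(1+t+t^2+\frac{t^3}3\Big)b^2.$$

Take $b=(1+t)/(1+t+t^2+t^3/3)$ and apply Lemma 1. ∎

### Proof of Corollary 2

Let $L=\sqrt\lambda\to\infty$. Suppose first that $T/L\to u\in(0,\infty)$, and put $b=\sqrt{1+u^2}$. Then $L^2\nu\to1$ and $L(1-\kappa)\to u$.

Let $\chi(z)=\gamma-z-\kappa e^{-z}$. If $\chi(z)\chi(-z)=\nu^2$, then

$$F(\tau)=e^{z(\tau-T/2)}+\frac{\chi(z)}\nu\,e^{-z(\tau-T/2)}$$

solves the differential equation in (2) on all of $\mathbb R$.

Locally uniformly in $\zeta$, we have $\chi(\zeta/L)/\nu\to1-u\zeta-\zeta^2/2$. The limiting equation $(1-\zeta^2/2)^2-u^2\zeta^2=1$ has the simple root $\zeta=2b$. So we can choose a root $z$ with $Lz\to2b$. Then $\chi(z)/\nu\to-(b+u)^2$, and $F$ is increasing for large $L$.

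For $j\in\{0,-1\}$, put

$$F_j=\frac{F-F(j)}{F(T)-F(j)}.$$

Both functions solve the differential equation and equal $1$ at $T$. On $[-1,0]$ we have $F_0\le0\le F_{-1}$. The contraction in (6) preserves order, so $F_0\le P\le F_{-1}$ on $[0,T]$.

For both values of $j$, uniformly on $[T-1,T]$,

$$LF_j'\to\frac{2b\big(e^{ub}+(b+u)^2e^{-ub}\big)}{2\big(1+(b+u)^2\big)\sinh ub}=b\coth(ub)-u.$$

By (10),

$$LP(0)=L(1-\kappa)+\kappa L\int_{T-1}^T(1-P)\ \longrightarrow\ \frac{u+b\coth(ub)}2.$$

By (14), $L\,C(Z_T)$ has the same limit. This proves the upper bound on the limit.

For minimizing $T$, it follows that $P_T(0)=O(1/L)$. Since $P_T(0)\ge1-\gamma$ by (10), we have $T=O(L)$. On the other hand, (12), (11) and the Cauchy–Schwarz inequality give

$$C(Z_T)\ge\frac\gamma2\int_0^T(\xi-l)^2\ge\frac{x_0^2}{2\gamma T}.$$

Since $x_0\to1$, the ratio $T/L$ is also bounded away from $0$. Passing to subsequences along which $T/L$ converges gives the matching lower bound. ∎
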